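# The Planar Weighted Uni-Dimensional Similarities Problem Needs Time $2^{\Omega(\sqrt{m\log D})}$ Unless the Exponential Time Hypothesis Fails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how far the planar case of the weighted uni-dimensional similarities problem with least absolute value metric (USPAM) can be carried beyond binary data. Suppose that there are $m$ attributes, that the pairs of positive weight form a planar graph, and that the distances are integers at most $D$. For $D=1$ the problem is polynomial. Let $2\le D\le 2^m$, with $D$ fixed or growing regularly with $m$. We show that, under the Exponential Time Hypothesis, time $2^{\Omega(\sqrt{m\log D})}$ is needed even to decide whether a perfect fit exists. Two algorithms show that this bound is sharp. Up to factors polynomial in the input length, one solves the planar problem in time $2^{O(\sqrt{m\log (mD)})}$, and the other decides perfect fit in time $2^{O(\sqrt{m\log D})}$. Under the hypothesis, the exponent is therefore determined up to a constant factor for perfect fit throughout the range, and for the optimization problem when $D$ is at least a fixed power of $m$.

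Keywords: Weighted similarities, Planar graphs, Exponential Time Hypothesis, Dynamic programming

## 1. Problem Description

In the USPAM problem we are given $m$ attributes, distances $d_{ij}\ge0$ and rational weights $w_{ij}\ge0$. We seek a *placement* $z_1,\dots,z_m$ on the real line that minimizes

$$W=\sum_{i<j}w_{ij}\,\bigl|\,d_{ij}-|z_j-z_i|\,\bigr|. \tag{1}$$

The pairs with $w_{ij}>0$ are the edges of the *measurement graph* $G=(N,E)$, and the problem is *planar* if $G$ is planar. An edge is *tight* if $|z_j-z_i|=d_{ij}$. A placement is *perfect* if every edge is tight, that is, if $W=0$. Throughout, the distances are integers at most $D$, the input length is $L$, and logarithms are to base 2.

Ritchey and Thompson, 1990, proved the problem NP-hard by showing that max cut is a special case with binary data. They also pointed to two sources of easy instances: perfect data, and graphs on which max cut is polynomial, such as planar graphs. Their Lemma 2 shows that two locations suffice when $D=1$. An edge of distance 0 can then be replaced by two consecutive edges of distance 1 and the same weight. Thus the planar problem with $D=1$ is a planar max cut problem, which is polynomial; see Hadlock, 1975.

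Their argument for perfect data needs all pairs to be measured. Without that condition, the existence of a perfect placement is NP-complete on general graphs with distances 1 and 2; see Saxe, 1979, and Kupperschmitt and Liberti, 2026. The closest planar result we know is that of Abel, et al., 2013, who proved that folding a plane graph onto a line without crossings is strongly NP-complete. For unit weights on all pairs, see Cayton and Dasgupta, 2006, on hardness, and Dhamdhere, 2004, on approximation.

Standard methods leave a wide gap in the planar case. Under the Exponential Time Hypothesis (ETH), crossover gadgets, as in Lichtenstein, 1982, lead to lower bounds of the form $2^{\Omega(\sqrt m)}$. The partition problem on a cycle leads to $D^{\Omega(1)}$ for $D\le 2^m$. Separators, as in Lipton and Tarjan, 1980, give the upper bound $(mD)^{O(\sqrt m)}$. We improve both sides until they meet. The table gives examples of the logarithm of the running time, up to constant factors, with the lower bounds assuming ETH.

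| $D$ | standard lower bound | standard upper bound | this paper, both bounds |
|---|---|---|---|
| $m$ | $\sqrt m$ | $\sqrt m\,\log m$ | $\sqrt{m\log m}$ |
| $2^{\lceil\sqrt m\rceil}$ | $\sqrt m$ | $m$ | $m^{3/4}$ |

To our knowledge both bounds in the last column are new. The lower bound is proved in Section 4 and the algorithms are given in Sections 5 and 6.

## 2. A Preliminary Result

LEMMA 1. If $G$ is connected, then some optimal placement has a spanning tree of tight edges.

PROOF. The minimum of (1) is attained, since for each ordering of the attributes the problem is a linear program. Among the optimal placements choose one whose graph of tight edges has the fewest components. Suppose that there are several components, and shift one of them, $K$, by an amount $t$.

Let $I$ be the largest open interval containing $t=0$ on which no edge leaving $K$ is tight. Some edge leaves $K$, and it becomes tight for some $t$, so $I$ has a finite endpoint. On $I$, the term of an edge leaving $K$ is either linear throughout or equal to $w_{ij}(d_{ij}-|z_j-z_i|)$ throughout. The other terms do not change. Hence $W$ is concave on $I$. It has a minimum at an interior point, so it is constant. At a finite endpoint of $I$ we obtain an optimal placement with fewer components, which is a contradiction. ∎

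Remark 1. After a translation, the locations in Lemma 1 are integers in $[-mD,mD]$. This is a form of the integrality lemma of Ritchey and Thompson. We shall use the tree as well as the integrality.

Remark 2. A planar graph has fewer than $3m$ edges. Trying every spanning tree, with both signs on each of its edges, solves the planar problem in time $2^{O(m)}L^{O(1)}$. For this reason the lower bound stops at $D=2^m$.

## 3. The Sign Equations Problem

An instance of the *sign equations problem* of size $n$ is an $n\times n$ matrix $A$ of nonnegative integers with row sums at most 4. The question is whether $A\sigma=0$ for some $\sigma\in\{-1,1\}^n$.

ETH asserts that, for some $\eta>0$, 3-SAT with $n$ variables has no $O(2^{\eta n})$ algorithm. By the sparsification lemma of Impagliazzo, Paturi and Zane, 2001, the same is then true, with another $\eta$, when $n$ is the number of clauses. The next lemma is the usual passage through not-all-equal satisfiability.

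LEMMA 2. Under ETH there is an $\eta>0$ such that the sign equations problem has no $O(2^{\eta n})$ algorithm.

PROOF. Given a formula, take one unknown for each literal, with the equation $x+\bar x=0$ for each variable $x$. Take one further unknown $f$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ take new unknowns $u,\bar u,y,y'$ and the equations

$$u+\bar u=0,\qquad \ell_1+\ell_2+u+y=0,\qquad \bar u+\ell_3+f+y'=0 .$$

The negative of a solution is a solution, so we may assume $f=-1$. We read $-1$ as false.

Three signs can be completed to a zero sum by a fourth exactly when they are not all equal. If $\ell_1=\ell_2=\ell_3=-1$, the second equation forces $u=1$, and the third then fails. If $\ell_1$ or $\ell_2$ is 1, choose $u=-1$. If $\ell_3=1$, choose $u=-\ell_1$. In both cases the equations can be completed.

So the system is solvable exactly when the formula is satisfiable. After adding zero rows or columns, its matrix is square, of size linear in the number of clauses. ∎

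## 4. Conversion of the Sign Equations Problem into a Planar USPAM Problem

The idea is that a single face with $O(b)$ edges can copy $b$ signs across $b$ equations. Crossover gadgets would use about $b^2$ vertices for the same task. The price is that the distances have $O(b)$ digits.

LEMMA 3. Let $A$ be an instance of size $n\ge2$, and let $b$ divide $n$. In polynomial time one can construct a planar USPAM problem with

(a) at most $11n^2/b$ attributes,

(b) weights 0 or 1, and positive integer distances less than $2\cdot10^b$,

which has a perfect placement if and only if $A\sigma=0$ has a solution in $\{-1,1\}^n$.

PROOF. Put $q=n/b$. We first pack the equations in groups of $b$, using digits as in Karp, 1972. For $x=1,\dots,n$ let $a_{0x}=0$ and

$$a_{kx}=\sum_{i=0}^{b-1}5^i A_{(k-1)b+i+1,\;x},\qquad k=1,\dots,q .$$

Then $a_{kx}\le 5^b-1$, and for each $k$ at most $4b$ of the numbers $a_{kx}$ are nonzero. Every entry of $A\sigma$ lies in $[-4,4]$, so no nonzero entry is divisible by 5. Considering the first nonzero entry in a group shows that $A\sigma=0$ if and only if

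$$\sum_{x=1}^n a_{kx}\sigma_x=0\qquad(k=1,\dots,q). \tag{2}$$

Put $M=2^{b+1}$ and $c_x=2^{(x-1)\bmod b}$. The graph consists of *walls* and *rungs*.

For $k=0,\dots,q$, wall $k$ is a path $v_{k,0},v_{k,1},\dots,v_{k,n}$. All walls have the same first vertex and the same last vertex, and they are otherwise disjoint. The edge from $v_{k,x-1}$ to $v_{k,x}$ has distance $c_x+Ma_{kx}$.

For $k=1,\dots,q$ and $h=b,2b,\dots,(q-1)b$, a rung joins $v_{k-1,h}$ to $v_{k,h}$. It is a path with new internal vertices and the following edges, in any order:

- one of distance $Ma_{k-1,x}$ for each $x\le h$ with $a_{k-1,x}>0$;
- one of distance $Ma_{kx}$ for each $x\le h$ with $a_{kx}>0$;
- two of distance $M$.

All these edges have weight 1. All other pairs have weight 0 and distance 1.

Drawing the walls side by side, with each rung between its two walls, shows that the graph is planar. The walls have at most $(q+1)n\le 2qn$ vertices. There are fewer than $q^2$ rungs, each with at most $8b+1\le9b$ internal vertices. This gives (a). No distance exceeds $2^{b-1}+2^{b+1}(5^b-1)$, which gives (b).

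Suppose that $\sigma$ satisfies (2). Place $v_{k,h}$ at

$$\sum_{x\le h}\sigma_x(c_x+Ma_{kx}).$$

By (2), all walls give their common last vertex the same location, and every wall edge is tight. The displacement from $v_{k-1,h}$ to $v_{k,h}$ is

$$\sum_{x\le h}\sigma_xMa_{kx}-\sum_{x\le h}\sigma_xMa_{k-1,x}.$$

Lay out the edges of the rung with the signs in this expression, and lay out its two extra edges in opposite directions. The resulting placement is perfect.

Conversely, take a perfect placement. Let $\sigma^k_x$ be the sign of the step from $v_{k,x-1}$ to $v_{k,x}$. Whenever $b$ divides $h$, the locations of $v_{k-1,h}$ and $v_{k,h}$ differ by a multiple of $M$. For $0<h<n$ this follows from the rung, and for $h=0$ or $n$ the two vertices coincide. Subtracting these relations for $h$ and $h+b$ gives

$$\sum_{x=h+1}^{h+b}(\sigma^k_x-\sigma^{k-1}_x)\,c_x\equiv0\pmod M .$$

The left side has absolute value at most $2(2^b-1)<M$, so it is zero. The $c_x$ in this sum are distinct powers of 2, and therefore $\sigma^k_x=\sigma^{k-1}_x$ for each $x$ in it.

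Thus all walls carry the same sign vector $\sigma$. They also have the same total displacement. Comparing wall $k$ with wall 0 gives (2). ∎

Remark 3. An edge of integer distance $d>2$ can be replaced by a path $p_0,\dots,p_d$ of edges of distance 1, together with edges $p_ip_{i+2}$ of distance 2. In a perfect placement all steps of this path have the same sign, so it imposes the same condition as the original edge. Drawing the edges $p_ip_{i+2}$ on alternate sides of the path preserves planarity. Applied to Lemma 3 with $b=1$, this gives $O(n^2)$ attributes and distances in $\{1,2\}$.

Call an integer function $D(m)$ *regular* if it is computable in time polynomial in $m$ and, for all large $m$,

$$2\le D(m)\le2^m\quad\text{and}\quad D(m+1)\le D(m)^2 .$$

Examples are every constant $D\ge2$, the function $m$, and $2^{\lceil m^a\rceil}$ for rational $0<a\le1$.

THEOREM 1. Under ETH there is a constant $c>0$ with the following property. For no regular function $D(m)$ can the existence of a perfect placement be decided in time $O\bigl(2^{c\sqrt{m\log D(m)}}\bigr)$ for planar problems with $m$ attributes, weights 0 or 1, and distances in $\{1,\dots,D(m)\}$.

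PROOF. Let $C$ be a large absolute constant. Take an instance of the sign equations problem of large size $n$. Let $m$ be the least integer with $m\log D(m)\ge Cn^2$, and write $D=D(m)$. Minimality and regularity give

$$m\log D\le 4Cn^2,\qquad m\ge\sqrt C\,n .$$

If $D\ge20$, let $b=\min\{n,\lfloor\log_{10}(D/2)\rfloor\}$. Then $2\cdot 10^b\le D$ and $b\ge\min\{n,\frac18\log D\}$. Add zero rows and columns to make the size a multiple of $b$ that is less than $2n$, and apply Lemma 3. The number of attributes is at most

$$44n^2/b\le\max\{44n,\;352n^2/\log D\}\le m .$$

If $D<20$, use Remark 3. It gives $O(n^2)$ attributes, while $m\ge Cn^2/5$.

In either case add isolated attributes until there are exactly $m$. The construction takes time polynomial in $n$. An algorithm as in the statement would therefore solve the sign equations problem in time $O(2^{2c\sqrt C\,n})$. For $c<\eta/(2\sqrt C)$ this contradicts Lemma 2. ∎

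Remark 4. An approximation algorithm with any finite ratio must return a perfect placement when one exists, so the same bound applies to it. The bound also applies to the other graph classes named by Ritchey and Thompson, namely graphs not contractible to $K_5$ and weakly bipartite graphs. Both classes contain the planar graphs.

## 5. Planar Data

We now show that Theorem 1 is sharp for the objective (1) with arbitrary weights, provided that $D$ is at least a fixed power of $m$. The usual separator method spends about $\log(mD)$ bits on the location of each separator vertex. Along the tree of Lemma 1, however, each further location costs only $O(1)$ bits. We therefore use separators made of pieces of that tree. The tree is not known in advance, so we list all possible pieces.

Guessing separators that depend on an unknown solution is an idea used, for other planar problems, by Marx and Pilipczuk, 2022. The recursion in Lemma 6 follows the pattern of Arnborg, Corneil and Proskurowski, 1987.

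LEMMA 4. A connected planar problem with $m\ge2$ attributes reduces in polynomial time to one with $p\le6m$ attributes, maximum degree at most 3, and the same bound $D$.

PROOF. Fix a plane drawing. Replace each vertex of degree $k>3$ by a path of $k$ copies, which inherit its edges in cyclic order. Give the new edges distance 0 and weight $1+\sum w_{ij}$. The new graph is planar and connected, with at most $2|E|\le 6m$ vertices.

Take any placement of the new graph, and let $S$ be the total length of the new edges in it. Move all copies of each vertex to the first copy. The term of an old edge grows by at most $w_{ij}S$, while the new edges save $(1+\sum w_{ij})S$. So all copies coincide in every optimal placement, and the two problems are equivalent. ∎

For the next two lemmas $G$ is connected and planar, with $p\ge2$ vertices and maximum degree at most 3. Let $D\ge1$ and put

$$r=\lceil\log(pD)\rceil,\qquad s=\bigl\lceil5\sqrt{p/r+1}\,\bigr\rceil .$$

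Consider a walk in $G$ with fewer than $4r$ steps. Give its first vertex an integer location in $[-pD,pD]$, and at each step change the location by plus or minus the distance of the edge. If no vertex receives two different locations, call the set of visited vertices, with their locations, a *fragment*. A *frame* $(X,\zeta)$ is a union of at most $s$ vertex-disjoint fragments, with vertex set $X$ and locations $\zeta$.

There are at most $p(2pD+1)6^{4r}=2^{O(r)}$ fragments. Hence there are $2^{O(rs)}$ frames, and they can be listed in that time.

A *tree decomposition* of $G$ is a tree whose nodes carry vertex sets, called bags. Each edge must lie within some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. Every planar graph on $k$ vertices has a tree decomposition with bags of size at most $5\sqrt k$; see Fomin and Thilikos, 2006.

LEMMA 5. There are an optimal placement $z^*$ and a tree decomposition of $G$ such that every bag, with the locations $z^*$, is a frame.

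PROOF. Take $z^*$ and a tight spanning tree $T$ from Lemma 1, translated as in Remark 1. Root $T$ at a leaf, so that each vertex has at most two children.

While at least $r$ vertices remain, choose a deepest vertex whose remaining subtree has at least $r$ vertices, and detach that subtree. It has at most $2r-1$ vertices. Together with the remainder, if any, the detached subtrees divide $T$ into at most $p/r+1$ connected pieces. A walk around a piece has fewer than $4r$ steps, all tight. So each piece, with the locations $z^*$, is a fragment.

Contract each piece to a single vertex of $G$. The result is planar, so it has a tree decomposition with bags of size at most $s$. Replace each contracted vertex by its piece. ∎

LEMMA 6. An optimal placement of $G$ can be found in time $2^{O(rs)}L^{O(1)}$.

PROOF. For $K\subseteq N$, let $\partial K$ be the set of vertices outside $K$ with a neighbor in $K$. A *state* is either $(N,\emptyset)$ or a pair $(K,\zeta|_{\partial K})$, where $(X,\zeta)$ is a frame and $K$ is a component of $G-X$. There are $2^{O(rs)}$ states.

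Call a frame $(X,\zeta)$ *admissible* for a state $(K,y)$ if $X$ meets $K$, $X$ contains $\partial K$, and $\zeta$ agrees with $y$ on $\partial K$. In that case each component $K'$ of $G[K\setminus X]$ has $\partial K'\subseteq X$, so it is also a component of $G-X$. Define, in order of increasing $|K|$,

$$F(K,y)=\min_{(X,\zeta)}\Bigl\{W(K,X,\zeta)+\sum_{K'}F(K',\zeta|_{\partial K'})\Bigr\}. \tag{3}$$

The minimum is over admissible frames, and is $\infty$ if there are none. The sum is over the components $K'$ of $G[K\setminus X]$. The quantity $W(K,X,\zeta)$ is the cost under $\zeta$ of the edges with both ends in $X$ and at least one end in $K$.

Every edge meeting $K$ is counted exactly once in (3). By induction, a finite value $F(K,y)$ is the cost of those edges in an actual placement of $K$, with $\partial K$ placed at $y$. That placement can be recovered from the minimizing frames.

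It remains to show that $F(N,\emptyset)$ is at most the optimum. Take $z^*$ and the decomposition from Lemma 5, and write $X_t$ for the bag at node $t$. Let $K$ be either $N$ or a component of some $G-X_t$. We claim that some bag meets $K$ and contains $\partial K$.

For $K=N$ any nonempty bag will do. Otherwise, since $K$ is connected, the nodes whose bags meet $K$ form a subtree, and this subtree avoids $t$. Let $t'$ be its node nearest to $t$. A vertex $v\in\partial K$ lies in $X_t$. It also lies in a bag of this subtree, together with its neighbor in $K$. The path between these two nodes passes through $t'$, so $v\in X_{t'}$. This proves the claim.

The bag given by the claim, with the locations $z^*$, is an admissible frame for $(K,z^*|_{\partial K})$. The sets $K'$ that it produces are again components left by deleting a bag. By induction on $|K|$, the value $F(K,z^*|_{\partial K})$ is at most the cost under $z^*$ of the edges meeting $K$. Taking $K=N$ shows that $F(N,\emptyset)$ is optimal.

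Finally, evaluating (3) examines every frame once for every state, which gives the time bound. ∎

THEOREM 2. The planar USPAM problem with nonnegative rational weights and distances in $\{0,\dots,D\}$, $D\ge1$, can be solved in time $2^{O(\sqrt{m\log(mD)})}L^{O(1)}$.

PROOF. Components can be solved separately, so let $G$ be connected with $m\ge2$. If $D>2^m$, use Remark 2. Otherwise apply Lemmas 4 and 6. Then $p=O(m)$ and $r=O(m)$, so

$$rs=O\bigl(\sqrt{pr+r^2}\bigr)=O\bigl(\sqrt{m\log(mD)}\bigr).\qquad∎$$

## 6. Perfect Data

For the question considered in Theorem 1, the factor $m$ inside the logarithm can be removed. We use the separator theorem with costs; see Djidjev, 2000, and Aleksandrov, et al., 2006. Let the vertices of a planar graph have nonnegative costs $\gamma_v$ and nonnegative weights. The theorem finds, in polynomial time, a vertex set of cost $O\bigl((\sum\gamma_v^2)^{1/2}\bigr)$ whose removal leaves components with at most half of the total weight each.

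THEOREM 3. For planar problems with distances in $\{0,\dots,D\}$, $D\ge2$, the existence of a perfect placement can be decided in time $2^{O(\sqrt{m\log D})}L^{O(1)}$.

PROOF. Perfect placements of the blocks of $G$ can be translated to fit together, and a single edge is trivial. So let $G$ be 2-connected, and fix a plane drawing. Each face is bounded by a cycle, and these cycles generate all cycles. A perfect placement therefore exists exactly when the edges can be given displacements $\pm d_{ij}$ that sum to zero around each face.

In a face with $\ell$ edges, set one edge aside. Split the remaining path recursively into two halves, as equal as possible. For each proper subpath obtained that has at least two edges, draw a chord inside the face between its ends. This divides the face into triangles.

Introduce a variable for the displacement along each edge and each chord. An edge takes the values $\pm d_{ij}$. A chord spanning $j$ edges takes as values the signed sums of their distances. With $j=1$ for an edge, each variable has at most $2^\gamma$ values, where

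$$\gamma=\min\{j,\log(2jD+1)\}\ge1 .$$

These values can be listed in time $2^{O(\gamma)}L^{O(1)}$.

Require the displacements around each triangle to sum to zero. A perfect placement satisfies these conditions. Conversely, adding them within a face gives the condition for that face. The graph that joins two variables when they share a triangle is planar, because it can be drawn on the midpoints of the edges and chords.

At most two chords with $2^i\le j<2^{i+1}$ span any given edge of a face. So a face with $\ell$ edges has at most $2\ell/2^i$ such chords. The face lengths sum to $O(m)$, and hence

$$Q:=\sum\gamma^2\le O(m)\sum_{i\ge0}2^{-i}\min\{2^{i+1},\,i+3+\log D\}^2=O(m\log D).$$

For the last step, the terms with $2^i\le\log D$ sum to $O(\log D)$ by the first entry of the minimum. The remaining terms sum to $O(\log D)$ by the second entry.

Apply the separator theorem with costs $\gamma$ and weights $\gamma^2$. Try all $2^{O(\sqrt Q)}$ assignments to the separator, and treat the remaining components recursively. They are independent, since the variables of each triangle are pairwise adjacent. There are at most $Q$ of them, since $\gamma\ge1$. Apart from polynomial factors, the running time satisfies

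$$T(Q)\le2^{O(\sqrt Q)}\,Q\,T(Q/2),$$

which gives $T(Q)=2^{O(\sqrt Q)}$. ∎

## 7. Conclusions

Under ETH, the polynomial planar case of the USPAM problem ends as soon as the distance 2 is allowed. For every regular $D(m)$, deciding whether planar data admit a perfect fit takes time $2^{\Theta(\sqrt{m\log D})}$. When $D$ is also at least a fixed power of $m$, minimizing (1) with arbitrary weights takes time of the same form, up to factors polynomial in the input length.

Two questions are not settled here. When $D=m^{o(1)}$, the exponents in Theorems 1 and 2 differ by a factor of order $\sqrt{\log m/\log D}$, so our bounds for imperfect data do not meet in that range. Also, the two algorithms are proved only for planar graphs, although the lower bound covers all graphs not contractible to $K_5$.
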